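\documentclass[10pt,journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}

\title{Explicit local bounds on the back-off rates of CSMA/CA networks beyond chordal conflict graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the ideal CSMA/CA model every achievable throughput vector is realized by a unique vector of back-off rates. For chordal conflict graphs, Van Houdt expressed the rate of a node explicitly in terms of its own target and the targets of its neighbors. No local identity of this type holds even for a ring of four nodes.

In this paper we show that locality survives as an {\it inequality} on large classes of non-chordal graphs, for every achievable throughput vector and every network size. If node $i$ lies in $m$ maximal cliques, its required rate is at most
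$\theta_i(1-\theta_i)^{m-1}/\prod_{K}(1-\sum_{s\in K}\theta_s)$,
with the product taken over these cliques, whenever the conflict graph is a Meyniel graph (e.g., chordal or bipartite), a comparability graph or the line graph of a bipartite graph. The same bound holds up to a factor that depends only on $m$ for every graph with no odd hole, antihole or prism, and for every cocomparability graph. On all these graphs a node can therefore compute, from its neighborhood alone, a rate that secures its target as long as its neighbors do not exceed theirs, whatever the rest of the network does.

We further show that some form of perfection is necessary. Duplicating the distant nodes of any odd hole or odd antihole makes a required rate exponential in the network size, while the neighborhood and the margin from capacity stay fixed. Whether the bound extends to all perfect graphs is left open.
\end{abstract}

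\section{Introduction}
Nodes in a carrier-sense multiple access network with collision avoidance (CSMA/CA) compete for a channel by waiting a random back-off time before each transmission. The {\it ideal} model of such a network \cite{boorstyn,jiangwalrand} is specified by a conflict graph $G$ and by back-off rates $\vec\nu=(\nu_1,\ldots,\nu_n)$. Each achievable throughput vector $\vec\theta$ corresponds to exactly one vector $\vec\nu(\vec\theta)$ \cite{vandeven}. A basic design question is how aggressive a node must be to obtain its target, and how much of the network it must know to decide this.

Van Houdt \cite{vh} answered the question for chordal graphs. He gave an explicit formula for $\nu_i(\vec\theta)$ that involves only node $i$ and its neighbors, and he observed that in a ring of four nodes the rate already depends on a non-neighbor. For non-chordal graphs, local formulas serve as approximations \cite{yun,vh,vh2,swamy}, whose accuracy at high load has mostly been assessed by simulation. The bounds on the rates that are available for general graphs either cover only part of the capacity region \cite{leconte} or grow exponentially in $n$ \cite{jssw}. Kahn and Kayll \cite{kahnkayll} obtained size-independent bounds throughout the capacity region for line graphs.

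The aim of this paper is to find the conflict graphs on which a node can still {\it bound} its required rate from its neighborhood, at every achievable load. Let $\K_i$ be the set of maximal cliques that contain node $i$, let $m_i=|\K_i|$ and define
\begin{align}\label{eq:bar}
\bar\nu_i(\vec\theta)=\frac{\theta_i\,(1-\theta_i)^{m_i-1}}{\prod_{K\in\K_i}\left(1-\sum_{s\in K}\theta_s\right)}.
\end{align}
Our main result, Theorem~\ref{th:main}, states that $\nu_i(\vec\theta)\le c_i\bar\nu_i(\vec\theta)$ for all achievable $\vec\theta$, where
\begin{itemize}
\item $c_i=1$ for Meyniel graphs, comparability graphs and line graphs of bipartite graphs,
\item $c_i=e\,m_i$ for perfectly orderable graphs,
\item $c_i=m_i^{m_i^2}$ for graphs with no odd hole, antihole or prism, for cocomparability graphs and for complements of line graphs of bipartite graphs.
\end{itemize}
These classes include grids, switches and networks placed along a narrow corridor. They allow arbitrary degrees and long-range correlations, and the rates on them are not local functions of the targets.

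The proofs turn an algorithm that colors the conflict graph into a correlation inequality for the network. In particular, we show that any rule that recolors a graph {\it online} yields an inequality between products of normalizing constants without any loss.

In the other direction, Theorem~\ref{th:neg} shows that a class closed under taking induced subgraphs and under duplicating nodes admits a local bound only if all its graphs are perfect. We do not prove that perfection is sufficient.

Section~\ref{sec:model} fixes the model and the graph classes. Section~\ref{sec:special} treats special cases in which the chordal formula itself is an upper bound. The main result is proven in Section~\ref{sec:main} and the negative result in Section~\ref{sec:beyond}. Sections~\ref{sec:related} and~\ref{sec:conclusion} contain related work and conclusions.

\section{Model description}\label{sec:model}
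Let $G=(V,E)$ be the conflict graph, with $|V|=n$. Write $\N_i$ for the set of neighbors of $i$ and $\N_i^+=\N_i\cup\{i\}$. The active nodes form an independent set of $G$. Transmissions have mean length $1$ and the back-off periods of node $i$ have mean $1/\nu_i$. For a family $\mathcal A$ of subsets of $V$ put
\[ \nu(\mathcal A)=\sum_{I\in\mathcal A}\prod_{u\in I}\nu_u . \]
For $U\subseteq V$ let $\Omega(U)$ be the family of independent subsets of $U$ and let $Z(U)=\nu(\Omega(U))$. In steady state the active set equals $I$ with probability $\pi(I)=\prod_{u\in I}\nu_u/Z(V)$ \cite{boorstyn}. The throughput of node $i$ is therefore
\begin{align}\label{eq:theta}
\theta_i=\nu_i\,Z(V\setminus\N_i^+)/Z(V).
\end{align}
At most one node of a clique $K$ is active at a time, so
\begin{align}\label{eq:g}
g_K:=1-\sum_{s\in K}\theta_s=Z(V\setminus K)/Z(V).
\end{align}
Let $\bar\Gamma$ be the convex hull of the indicator vectors of the independent sets and let $\Gamma$ be its interior. The map $\vec\nu\mapsto\vec\theta$ is a bijection from the positive orthant onto $\Gamma$ \cite{jiangwalrand,vandeven}, and $\vec\nu(\vec\theta)$ denotes its inverse.

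The length of a path or cycle is its number of edges. A {\it hole} is an induced cycle of length at least $4$. An {\it antihole} is the complement of a hole of length at least $5$. A {\it prism} consists of two disjoint triangles joined by three disjoint paths, with no further edges. A graph is {\it perfect} if each induced subgraph has chromatic number equal to its clique number. This holds if and only if it has no odd hole and no odd antihole \cite{spgt}. For perfect graphs, $\bar\Gamma$ is the set of nonnegative vectors whose sum over each clique is at most $1$ \cite{chvatal75}.

We use the following classes of perfect graphs.
\begin{itemize}
\item In a {\it Meyniel} graph each odd cycle of length at least $5$ has at least two chords. Chordal and bipartite graphs are Meyniel.
\item In a {\it comparability} graph two nodes are adjacent exactly when they are comparable in some partial order $\prec$. Its complement is a {\it cocomparability} graph.
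\item A {\it perfectly orderable} graph has a linear order of its nodes such that no induced path $abcd$ has $a<b$ and $d<c$. The reverse of a perfect elimination ordering is such an order.
\item An {\it Artemis} graph has no induced odd hole, antihole or prism. This class contains all Meyniel, perfectly orderable and weakly chordal graphs \cite{mt}.
\end{itemize}

For a vector $w$ of nonnegative integers, the {\it blow-up} $G[w]$ is obtained by replacing each node $u$ by a clique of $w(u)$ copies. Copies of distinct nodes are adjacent if the nodes are. Blow-ups of perfect graphs are perfect \cite{lovasz}. The classes listed above are closed under blow-ups as well. For the Meyniel, perfectly orderable and Artemis graphs this holds because no excluded configuration contains two adjacent nodes with the same closed neighborhood (we keep the copies of a node consecutive in the order). For cocomparability graphs we declare the copies of a node incomparable, and for comparability graphs we let them form a chain.

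\section{Some special cases}\label{sec:special}
Suppose that the subgraph induced by $\N_i^+$ is chordal and let $(\K_i,\mathcal E)$ be one of its clique trees. If this subgraph were the entire network, the rate of node $i$ would be given by the formula of \cite{vh}:
\begin{align}\label{eq:ch}
\nu_i^{ch}(\vec\theta)=\theta_i\,\frac{\prod_{(K,K')\in\mathcal E}g_{K\cap K'}}{\prod_{K\in\K_i}g_K}.
\end{align}
The numerator has $m_i-1$ factors, each at most $1-\theta_i$, so $\nu_i^{ch}\le\bar\nu_i$. The next theorem is proven in the Appendix.

\begin{theorem}\label{th:special}
Assume that one of the following holds:
\begin{enumerate}
\item[(a)] $G$ has no odd hole and $\N_i$ is an independent set,
\item[(b)] $G$ has no odd hole and $m_i\le2$,
\item[(c)] $G$ is a Meyniel graph and $\N_i^+$ induces a chordal graph.
\end{enumerate}
Then $\nu_i(\vec\theta)\le\nu_i^{ch}(\vec\theta)$ for all $\vec\theta\in\Gamma$.
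\end{theorem}

\noindent{\bf Remarks.}

1) In these cases the isolated neighborhood is the worst case. Adding the rest of the network cannot raise the rate that node $i$ needs, so the distributed algorithm of \cite{vh} can only overestimate it.

2) Case (a) covers all nodes of a bipartite graph, where \eqref{eq:ch} is the Bethe approximation of \cite{yun}. On a square grid of any size with a common target $\gamma<1/2$, it gives $\nu_i\le\gamma(1-\gamma)^3/(1-2\gamma)^4$. The elementary bound $\nu_i\le\theta_i/(1-\sum_{s\in\N_i^+}\theta_s)$ applies at an interior node only if $\gamma<1/5$.

3) Case (b) covers all nodes of the line graph of a bipartite graph, as such a graph has no odd hole and each of its cliques consists of links with a common endpoint. For both of these classes the underlying correlation inequality is known; see Section~\ref{sec:related}.

\section{Local bounds for classes of perfect graphs}\label{sec:main}
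We now allow neighborhoods that are not chordal. Throughout this section we fix a node $i$ and positive rates $\vec\nu$ with throughputs $\vec\theta$. We write $m=m_i$, $\K_i=\{K_1,\ldots,K_m\}$ and $W=V\setminus\{i\}$. By \eqref{eq:theta} and \eqref{eq:g},
\[ \frac{\nu_i}{\bar\nu_i(\vec\theta)}=\frac{\prod_{j=1}^m Z(V\setminus K_j)}{Z(V\setminus\N_i^+)\,Z(W)^{m-1}}. \]
Hence the bound $\nu_i\le c\,\bar\nu_i(\vec\theta)$ is equivalent to
\begin{align}\label{eq:goal}
\prod_{j=1}^m Z(V\setminus K_j)\le c\;Z(V\setminus\N_i^+)\,Z(W)^{m-1}.
\end{align}

The left-hand side is a sum over tuples $(I_1,\ldots,I_m)$ with $I_j\in\Omega(V\setminus K_j)$, which we call {\it admissible}. The {\it multiplicity vector} $w$ of such a tuple is given by $w(u)=|\{j:u\in I_j\}|$ for $u\in W$ and by $w(i)=1$. Each $I_j$ meets a clique at most once and misses $K_j$. Therefore
\begin{align}\label{eq:w}
\sum_{u\in K_j\setminus\{i\}}w(u)\le m-1,\qquad j=1,\ldots,m,
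\end{align}
and no clique of $G[w]$ has more than $m$ nodes.

If $G$ is perfect, $G[w]$ can thus be colored with $m$ colors, and the color of $i$ is absent from its neighbors. So each monomial on the left of \eqref{eq:goal} also occurs on the right. The difficulty is to compare the two sides with a constant that does not grow with the network, since a recoloring may affect nodes arbitrarily far from $i$. We give two methods to do so.

\subsection{Online colorings}
\begin{lemma}\label{lem:one}
Let $a_j,b_j,a_j',b_j'\ge0$ for $j=1,\ldots,m$. Assume that for each $J\subseteq\{1,\ldots,m\}$ there is a set $J'$ of the same size with
\[ \prod_{j\in J}b_j\prod_{j\notin J}a_j\le\prod_{j\in J'}b'_j\prod_{j\notin J'}a'_j. \]
Then $\prod_j(a_j+b_j)\le\prod_j(a_j'+b_j')$.
\end{lemma}
\begin{proof}
We may assume that $a_j+b_j>0$ for all $j$. Multiply the hypothesis by $t^{|J|}$ and maximize over $J$ to get
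\[ 0<\prod_j\max(a_j,tb_j)\le\prod_j\max(a'_j,tb'_j),\qquad t>0. \]
Now take logarithms and integrate, using
\[ \int_0^\infty\frac{\log\max(a,tb)}{(1+t)^2}\,dt=\log(a+b). \]
This identity is immediate if $a$ or $b$ is zero. Otherwise, integration by parts shows that its left-hand side equals $\log a+\int_{a/b}^\infty dt/(t(1+t))=\log a+\log(1+b/a)$.
\end{proof}

Let $\mathcal A_1,\ldots,\mathcal A_m$ and $\mathcal B_1,\ldots,\mathcal B_m$ be families of subsets of a finite set $U$. An {\it online rule} is a deterministic procedure that turns any input $(I_1,\ldots,I_m)\in\prod_j\mathcal A_j$ into an output $(I'_1,\ldots,I'_m)\in\prod_j\mathcal B_j$ in the following manner. It visits the elements of $U$ one at a time, choosing the next element on the basis of what it has seen so far. When it visits $u$ it sees $\{j:u\in I_j\}$. It must then fix $\{j:u\in I'_j\}$, once and for all, as a set of the same size.

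\begin{lemma}\label{lem:online}
If an online rule exists, then for all positive weights $(\nu_u)_{u\in U}$,
\[ \prod_{j=1}^m\nu(\mathcal A_j)\le\prod_{j=1}^m\nu(\mathcal B_j). \]
\end{lemma}
\begin{proof}
A state of the rule consists of the set $X$ of visited elements and the sets $P_j=I_j\cap X$ and $P'_j=I'_j\cap X$. If a state occurs for some input, it occurs for every input with $I_j\cap X=P_j$ for all $j$. For such a state define
\[ F_j=\sum_{\substack{I\in\mathcal A_j\\ I\cap X=P_j}}\ \prod_{u\in I\setminus X}\nu_u,\qquad
F'_j=\sum_{\substack{I\in\mathcal B_j\\ I\cap X=P'_j}}\ \prod_{u\in I\setminus X}\nu_u. \]
We prove $\prod_jF_j\le\prod_jF'_j$ by backward induction on $|X|$. The case $X=\emptyset$ is the lemma. If $X=U$, all factors are equal to $1$.

Otherwise let $u$ be the next element visited. Write $F_j=a_j+b_j$, where $b_j$ collects the terms with $u\in I$, and similarly $F'_j=a'_j+b'_j$. Consider a set $J$ with $\prod_{j\in J}b_j\prod_{j\notin J}a_j>0$. The input sets can be chosen independently of one another, so some input leads to the present state and has $\{j:u\in I_j\}=J$. The rule answers with a set $J'$ of the same size. The induction hypothesis for the resulting state, multiplied by $\nu_u^{|J|}$, is the inequality required in Lemma~\ref{lem:one}. For all other sets $J$ that inequality is trivial. Lemma~\ref{lem:one} completes the step.
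\end{proof}

To build online rules we use {\it first-fit} coloring, in which each node receives the smallest color not yet present among its neighbors. We rely on two known facts.

\smallskip
\noindent{\bf Fact 1} (Chv\'atal \cite{chvatal84}). If no induced path $abcd$ has $a<b$ and $d<c$, then first-fit coloring in the order $<$ uses as many colors as the largest clique has nodes.

\smallskip
\noindent{\bf Fact 2} (Roussel and Rusu \cite{rr}, see also \cite{clm}). Give each uncolored node a label with one entry per color. The entry for color $k$ is $0$ if no neighbor has color $k$, and it is $1/t$ if the first neighbor to receive color $k$ did so in step $t$. Compare two labels at the largest color for which they differ. In each step, color a node with maximal label by first-fit, breaking ties arbitrarily. On a Meyniel graph this algorithm uses as many colors as the largest clique has nodes.

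\smallskip
(The original algorithm uses another decreasing function of $t$, which gives the same comparisons.)

\begin{prop}\label{prop:online}
Inequality \eqref{eq:goal} holds with $c=1$ if $G$ is a Meyniel graph or a comparability graph. It holds with $c=em$ if $G$ is perfectly orderable.
\end{prop}
\begin{proof}
In each case we color $G[w]$ with the colors $1,\ldots,m$, where $w$ is the multiplicity vector of an admissible tuple, and we let $I'_j$ be the set of nodes that have a copy of color $j$. We learn $w(u)$ only when we visit $u$, and we color all copies of $u$ at that moment.

{\it Meyniel graphs.} Take $U=W$ and $\mathcal A_j=\Omega(V\setminus K_j)$. Take $\mathcal B_1=\Omega(V\setminus\N_i^+)$ and $\mathcal B_j=\Omega(W)$ for $j>1$. First give color $1$ to node $i$. The label of an unvisited node is determined by the copies colored so far, so it is known without knowing its multiplicity. Repeatedly visit an unvisited node $u$ with maximal label, using a fixed rule for ties, and color its $w(u)$ copies one after another by first-fit.

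We claim that this is a valid run of the algorithm of Fact~2 on $G[w]$. The first copy of $u$ has a maximal label. Suppose that a copy $x$ with maximal label receives color $k$ in step $t$, and let $x'$ be an uncolored copy of the same node. Before this step $x'$ has the same label as $x$, with entry $0$ at $k$. The step changes this entry to $1/t$, and in all other labels it affects at most the entry at $k$. A label that differed from that of $x'$ at a color above $k$ remains smaller. A label that agreed with it above $k$ had entry $0$ at $k$ by maximality, so it now has entry $0$ or $1/t$ there and still does not exceed the label of $x'$. Thus $x'$ has a maximal label, which proves the claim.

By Fact~2 at most $m$ colors are used, and no neighbor of $i$ has color $1$. We have an online rule, and Lemma~\ref{lem:online} gives \eqref{eq:goal} with $c=1$.

{\it Comparability graphs.} Take the same families. Process the nodes along a linear extension of $\prec$ that starts with $D=\{u:u\prec i\}$, followed by $i$. Put
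\[ h(u)=w(u)+\max\{h(x):x\prec u\}, \]
with $\max\emptyset=0$, and assign the colors $h(u)-w(u)+1,\ldots,h(u)$ to the copies of $u$. This coloring is proper. As $h(u)$ is the size of a clique of $G[w]$, it uses at most $m$ colors. The color $h(i)$ of node $i$ does not occur on $D$ and is known once $D$ has been visited.

From that moment on we exchange the names of the colors $h(i)$ and $m$. Neither color occurs on $D$, so no earlier decision is changed. Color $m$ is then absent from $\N_i$. After exchanging the names $1$ and $m$ throughout, we have an online rule as before.

{\it Perfectly orderable graphs.} If $m=1$ the two sides of \eqref{eq:goal} agree for $c=1$, so let $m\ge2$. Take $U=V$ and give node $i$ an arbitrary weight $\lambda>0$. Let $\mathcal A_1=\{I\cup\{i\}:I\in\Omega(V\setminus K_1)\}$, let $\mathcal A_j=\Omega(V\setminus K_j)$ for $j>1$ and let $\mathcal B_j=\Omega(V)$ for all $j$. By Fact~1, first-fit coloring in the perfect order is an online rule. Hence
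\[ \lambda\prod_jZ(V\setminus K_j)\le\left(Z(W)+\lambda Z(V\setminus\N_i^+)\right)^m. \]
The choice $\lambda=Z(W)/((m-1)Z(V\setminus\N_i^+))$ gives \eqref{eq:goal} with $c=m(m/(m-1))^{m-1}<em$.
\end{proof}

\subsection{Recolorings with bounded loss}
The second method compares the two sides of \eqref{eq:goal} coefficient by coefficient. Fix the multiplicity vector $w$ of an admissible tuple and let $F=G[w]$. Let $R$ be the set of neighbors of $i$ in $F$ and let $d=|R|$. Every neighbor of $i$ lies in some $K_j$, so \eqref{eq:w} gives $d\le m(m-1)$. We call a proper coloring of $F-i$ with colors $1,\ldots,m$ {\it good} if color $1$ is absent from $R$.

Each $m$-tuple of independent subsets of $W$ with multiplicities $w$ corresponds to exactly $\prod_uw(u)!$ colorings of $F-i$. The coefficient of $\prod_{u\in W}\nu_u^{w(u)}$ on the left of \eqref{eq:goal} is therefore at most the number of all colorings divided by $\prod_uw(u)!$. Its coefficient in $Z(V\setminus\N_i^+)Z(W)^{m-1}$ is the number of good colorings divided by $\prod_uw(u)!$. Consequently,
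\begin{align}\label{eq:crit}
\begin{gathered}
\text{\eqref{eq:goal} holds if, for every such $w$, at least}\\
\text{a fraction $1/c$ of the colorings is good.}
\end{gathered}
\end{align}

Two non-adjacent nodes $a,b$ form an {\it even pair} if every induced path between them has even length. The contraction $F/ab$ replaces them by one node adjacent to all their neighbors. Call a nonempty node set $T$ {\it interesting} if it is connected in the complement of $F$ and the set $C(T)$ of nodes adjacent to all of $T$ is not a clique.

\smallskip
\noindent{\bf Fact 3} (Maffray and Trotignon \cite{mt}, see also the summary in \cite{lmrt}). If $F$ is an Artemis graph and $T$ is an inclusion-wise maximal interesting set, then $C(T)$ contains an even pair $a,b$ of $F$ such that $F/ab$ is an Artemis graph.

\smallskip
If the neighbors of $i$ do not form a clique, then $\{i\}$ is interesting and extends to a maximal interesting set $T$. As $i\in T$, the even pair of Fact~3 then consists of two neighbors of $i$.

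\begin{lemma}\label{lem:good}
Let $F$ be an Artemis graph or a cocomparability graph. Let $i$ be a node with $d$ neighbors that lies in no clique with more than $m$ nodes. Then at least a fraction $m^{-d}$ of the proper $m$-colorings of $F-i$ is good.
\end{lemma}
\begin{proof}
Let $R$ be the set of neighbors of $i$.

{\it Artemis graphs.} We use induction on $d$. If $R$ is a clique, then $d\le m-1$, and by the symmetry of the colors the fraction is $(m-d)/m\ge m^{-d}$. Otherwise, let $a,b\in R$ be the even pair given by Fact~3.

Consider a coloring of $F-i$ in which $a$ and $b$ have different colors. In the subgraph induced by these two colors, the component of $b$ does not contain $a$, because a shortest path from $a$ to $b$ in it would be induced and odd. Exchanging the two colors on this component gives $b$ the color of $a$. The operation can be undone once the former color of $b$ is known. So at least a fraction $1/m$ of the colorings gives $a$ and $b$ the same color. These are exactly the colorings of $(F/ab)-i$, and the notion of a good coloring is the same in both graphs.

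In $F/ab$ node $i$ has $d-1$ neighbors. Any clique of $F/ab$ that contains the new node remains a clique of $F$ when that node is replaced by $a$, or else when it is replaced by $b$. Indeed, otherwise it contains a node $x$ not adjacent to $a$ and a node $y$ not adjacent to $b$, and $a\,y\,x\,b$ is an induced path of length $3$. Thus $i$ still lies in no clique with more than $m$ nodes, and the induction hypothesis applies to $F/ab$.

{\it Cocomparability graphs.} Here the independent sets are the chains of a partial order $\prec$. The nodes of $F-i$ are partitioned into $D=\{u\prec i\}$, $R$ and $U=\{u\succ i\}$. We map each coloring $\kappa$ to a good coloring in such a way that $\kappa$ is determined by its image and its restriction to $R$. This suffices, as there are at most $m^d$ restrictions.

If some color is absent from $R$, exchange the smallest such color with color $1$. Otherwise $\kappa$ partitions $R$ into $m$ nonempty chains. Form the bipartite graph with nodes $u^-,u^+$ for $u\in R$ and edges $u^-x^+$ for $u\prec x$. Chain partitions of $R$ correspond to matchings in this graph. The unmatched nodes $x^+$ and $u^-$ are the minima and the maxima of the chains, respectively.

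Antichains in $R$ have at most $m-1$ elements, so by Dilworth's theorem the matching given by $\kappa$ is not maximum. Augment it along a path chosen as a function of the restriction of $\kappa$ to $R$. Matched nodes stay matched. We therefore obtain $m-1$ chains whose minima are old minima and whose maxima are old maxima.

If $x\in D$ and $s\in R$ have the same color, then $x\prec s$, since $s\prec x$ would imply $s\prec i$. We can thus extend each new chain downwards by all nodes of $D$ that had the color of its minimum. In the same way we extend it upwards by all nodes of $U$ that had the color of its maximum. Give these chains the colors $2,\ldots,m$, in an order determined by the restriction of $\kappa$ to $R$.

The nodes of one old color remain in $D$, and the nodes of one old color remain in $U$. Together they form a chain, which receives color $1$. On $D$ and on $U$ the colors have merely been permuted, by permutations that depend only on the restriction of $\kappa$ to $R$. Hence $\kappa$ can be recovered as claimed.
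\end{proof}

\begin{prop}\label{prop:loss}
Inequality \eqref{eq:goal} holds with $c=m^{m^2}$ if $G$ is an Artemis graph, a cocomparability graph or the complement of the line graph of a simple bipartite graph.
\end{prop}
\begin{proof}
For the first two classes, combine \eqref{eq:crit} with Lemma~\ref{lem:good} and $d\le m(m-1)$.

In the third class the nodes of $G$ are the edges of a bipartite graph, the independent sets are its stars and $\N_i$ consists of the edges disjoint from the edge $i$. A star that contains an edge of $\N_i$ is not centered at an endpoint of $i$, so it has at most one edge outside $\N_i$. Hence a color class of $F-i$ that meets $R$ has at most one node outside $R$.

If $F-i$ has more than $d+m$ nodes, then every coloring omits some color on $R$, and by symmetry at least a fraction $1/m$ is good. Otherwise there are at most $m^{d+m}\le m^{m^2}$ colorings, and at least one of them is good because $F$ is perfect. Now apply \eqref{eq:crit}.
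\end{proof}

\begin{theorem}\label{th:main}
For every node $i$ and every $\vec\theta\in\Gamma$ we have $\nu_i(\vec\theta)\le c_i\,\bar\nu_i(\vec\theta)$, where
\begin{enumerate}
\item[(a)] $c_i=1$ if $G$ is a Meyniel graph, a comparability graph or the line graph of a bipartite graph,
\item[(b)] $c_i=e\,m_i$ if $G$ is perfectly orderable,
\item[(c)] $c_i=m_i^{m_i^2}$ if $G$ is an Artemis graph, a cocomparability graph or the complement of the line graph of a simple bipartite graph.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Propositions~\ref{prop:online} and~\ref{prop:loss} to the rates $\vec\nu(\vec\theta)$. For line graphs use Theorem~\ref{th:special}(b) and $\nu_i^{ch}\le\bar\nu_i$.
\end{proof}

\noindent{\bf Remarks.}

1) If each clique in $\K_i$ carries a load of at most $1-\epsilon$, then $\nu_i(\vec\theta)\le c_i\theta_i\epsilon^{-m_i}$. This requires no margin elsewhere in the network, which may be arbitrarily close to saturation.

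2) The constant in (a) cannot be lowered. By \eqref{eq:ch}, equality holds when $G$ is chordal and any two cliques of $\K_i$ meet only in $i$. We do not claim that the constants in (b) and (c) are optimal, nor that $\bar\nu_i$ is close to $\nu_i$ on a given graph.

3) Let the nodes lie in a strip of width at most $\sqrt3\,r/2$, and let two nodes conflict when their distance is at most $r$. Non-conflicting nodes are then more than $r/2$ apart along the strip. The relation ``non-conflicting and further to the left'' is therefore transitive, so $G$ is a cocomparability graph. Part (c) thus covers a two-dimensional version of the line networks of \cite{vh}.

\subsection{A distributed throughput guarantee}
Node $i$ can compute $c_i\bar\nu_i(\vec\theta)$ from the subgraph induced by $\N_i^+$ and the targets of its nodes, provided it knows which case of Theorem~\ref{th:main} applies. This rate protects it against the behavior of all non-neighbors.

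\begin{cor}\label{cor:guarantee}
Let $G$ and $c_i$ be as in Theorem~\ref{th:main}. Let $\vec\theta$ be positive targets with $\sum_{s\in K}\theta_s<1$ for all $K\in\K_i$. Suppose that node $i$ uses a rate $\nu_i\ge c_i\bar\nu_i(\vec\theta)$, that all other nodes use arbitrary positive rates, and that $\vec\theta'$ is the resulting throughput vector. If
\[ \sum_{s\in K\setminus\{i\}}\theta'_s\le\sum_{s\in K\setminus\{i\}}\theta_s\quad\mbox{for all }K\in\K_i, \]
then $\theta'_i\ge\theta_i$.
\end{cor}
\begin{proof}
By Theorem~\ref{th:main}, $c_i\bar\nu_i(\vec\theta)\le\nu_i\le c_i\bar\nu_i(\vec\theta')$. Moreover,
\[ \bar\nu_i(\vec\theta)=\frac{\theta_i}{1-\theta_i}\prod_{K\in\K_i}\left(1-\frac{\sum_{s\in K\setminus\{i\}}\theta_s}{1-\theta_i}\right)^{-1} \]
is strictly increasing in $\theta_i$ and increasing in each of the sums. So $\theta'_i<\theta_i$ would give $\bar\nu_i(\vec\theta')<\bar\nu_i(\vec\theta)$, a contradiction.
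\end{proof}

The condition on the neighbors matters. The corollary does not assert that all targets are met when every node uses its bound, as some nodes may then exceed their targets at the expense of their neighbors.

\section{Beyond perfect graphs}\label{sec:beyond}
For an imperfect graph the clique constraints no longer describe $\Gamma$. One might still hope for a local bound when the targets keep a fixed margin from the boundary of $\Gamma$. The next theorem shows that this fails for every minimal imperfect graph, once its nodes may be duplicated.

Let $G_0$ be an odd hole or an odd antihole, with $n_0$ nodes, independence number $\alpha$ and clique number $\omega$. Then $n_0=\alpha\omega+1$ and all proper induced subgraphs of $G_0$ are perfect. Fix a node $i$. The graph $G_0-i$ can be partitioned into $\omega$ independent sets. Let $O$ be the nonempty set of nodes outside $\N_i^+$, and obtain $G_r$ by replacing each node of $O$ by $r$ pairwise {\it non-adjacent} copies. Assign the targets
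\[ \theta_i=s=\frac1{2\omega},\qquad\theta_u=\frac1\omega\ \ (u\in\N_i), \]
and give every copy the target $\delta=1/(4\omega^2)$. The neighborhood of $i$ and the targets in it do not depend on $r$.

\begin{theorem}\label{th:neg}
For every $r\ge1$ these targets lie in $(1-\frac1{4\omega})\bar\Gamma$ for the graph $G_r$, and
\[ \log\nu_i(\vec\theta)\ge\frac r{4\omega}-2\omega n_0\log2. \]
\end{theorem}
\begin{proof}
The subgraph induced by $\N_i^+$ is perfect and its cliques carry a load of at most $1-1/(2\omega)$. Its targets can thus be served in that fraction of the time. The copies can be colored with $\omega$ colors and served in a further fraction $\omega\delta=1/(4\omega)$. This proves the first claim. As the targets are positive, $\vec\theta\in\Gamma$.

Let $\pi$ be the steady-state distribution for $\vec\nu(\vec\theta)$. Define a second distribution $\mu$ as follows. Choose one of the $\omega$ independent sets that partition $G_0-i$ uniformly at random. Activate its nodes in $\N_i$, and activate each copy of its nodes in $O$ independently with probability $\omega\delta$. Then $\mu$ has the same marginals as $\pi$, except that $i$ is never active.

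Let $H$ denote entropy. Since $\log\pi(I)$ is an affine function of the indicator vector of $I$, the relative entropy of $\mu$ with respect to $\pi$ equals $H(\pi)-H(\mu)+s\log\nu_i$. It is nonnegative, so
\begin{align}\label{eq:kl}
s\log\nu_i\ge H(\mu)-H(\pi).
\end{align}

For $\eta\ge\delta$ let $\phi(\eta)=\eta\,h_2(\delta/\eta)$, where $h_2$ is the binary entropy function. Then $\phi'(\eta)=-\log(1-\delta/\eta)$, so $\phi$ is increasing and concave. Conditioning on the chosen independent set gives
\[ H(\mu)\ge r|O|\,\phi(1/\omega). \]

Under $\pi$, let $Y$ be the set of nodes of $G_0$ that are active or have an active copy. For $u\in O$ let $\eta_u\ge\delta$ be the probability that $u\in Y$. The conditional entropy of a copy of $u$, given whether $u\in Y$, is $\phi(\eta_u)$. Hence
\[ H(\pi)\le n_0\log2+r\sum_{u\in O}\phi(\eta_u). \]
The set $Y$ is independent in $G_0$, so its mean size is at most $\alpha$. As $|\N_i|+|O|=\alpha\omega$, this gives $\sum_{u\in O}\eta_u\le|O|/\omega-s$. By the concavity and monotonicity of $\phi$,
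\[ \sum_{u\in O}\phi(\eta_u)\le|O|\,\phi(1/\omega)-s\,\phi'(1/\omega). \]
Finally, $\phi'(1/\omega)\ge\omega\delta=1/(4\omega)$. Substituting these bounds in \eqref{eq:kl} and dividing by $s$ completes the proof.
\end{proof}

For the ring of five nodes, node $i$ has two neighbors, the load is at most $7/8$ of capacity and $\bar\nu_i=3$. The required rate is nevertheless at least $2^{-20}e^{r/8}$.

Say that a class of graphs {\it admits a local bound} if, for every $\epsilon>0$ and all positive $\vec\theta\in(1-\epsilon)\bar\Gamma$, the rate $\nu_i(\vec\theta)$ is bounded by a quantity that depends only on $\epsilon$, the subgraph induced by $\N_i^+$ and the targets of its nodes.

\begin{cor}\label{cor:class}
Let $\mathcal G$ be a class of graphs that is closed under taking induced subgraphs and under adding a non-adjacent copy of a node. If $\mathcal G$ admits a local bound, then all its graphs are perfect. If the graphs in $\mathcal G$ contain no induced prism and no antihole with an even number of nodes, then $\mathcal G$ admits a local bound if and only if all its graphs are perfect.
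\end{cor}
\begin{proof}
An imperfect graph contains an odd hole or an odd antihole $G_0$ \cite{spgt}. If $\mathcal G$ contains such a graph, it contains all the graphs $G_r$, and Theorem~\ref{th:neg} rules out a local bound. A perfect graph with no prism and no even antihole is an Artemis graph, to which Theorem~\ref{th:main}(c) applies.
\end{proof}

We conjecture that the class of all perfect graphs admits a local bound. By \eqref{eq:crit} it would suffice to extend Lemma~\ref{lem:good} to perfect graphs, with any positive fraction that depends only on $m$ and $d$.

\section{Related work}\label{sec:related}
The product form of the ideal model is due to \cite{boorstyn}, and its capacity region and invertibility were established in \cite{jiangwalrand,vandeven}. Explicit rates for trees and for chordal graphs were obtained in \cite{yun} and \cite{vh}. Clique-based free energy approximations that extend these formulas were proposed in \cite{vh2,swamy}. Formula \eqref{eq:bar} resembles the Erlang fixed point of a loss network \cite{kelly} in which each maximal clique is a link of unit capacity. Inequality \eqref{eq:goal} with $c=1$ states that, given that node $i$ is idle, its cliques are simultaneously idle with at least the probability they would have if they were independent.

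Bounds on the rates for general graphs appear in \cite{jssw}, where they are exponential in $n$, and in \cite{leconte}, where the targets are restricted to a fraction of the capacity region. Recent algorithms for sampling with prescribed marginals \cite{minab} also assume low density. The closest result in spirit is that of Kahn and Kayll \cite{kahnkayll}. They showed that on line graphs $\nu_i/\theta_i$ is bounded in terms of $\epsilon$ alone when $\vec\theta\in(1-\epsilon)\bar\Gamma$. Their theorem covers non-bipartite line graphs, which ours does not.

The Bethe approximation is known to bound the normalizing constant from below for bipartite graphs \cite{ruozzi} and for matchings in bipartite graphs \cite{gurvits}. Such results concern a single number for the entire network, whereas Theorem~\ref{th:main} concerns each node separately. The correlation inequalities behind the bipartite and line graph cases of Theorem~\ref{th:special} are classical. They were used for vertex-transitive graphs in \cite{djpr} and \cite{csikvari}, respectively. The switching argument in the Appendix is the standard way to prove them.

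Lemma~\ref{lem:online} belongs to the circle of ideas around the four functions theorem \cite{ad} and its extension to $2m$ functions \cite{rs,ak}, which are also proven one coordinate at a time. Those theorems correspond to the rule that sorts each coordinate in a fixed way. Here the order of the coordinates and the assignment may adapt to the past, which allows coloring algorithms to be used as rules. The integral in Lemma~\ref{lem:one} is a form of the Gumbel-max identity. The structural results we rely on are due to \cite{chvatal84,rr,mt}. Exchanging two colors on a component is Kempe's argument, which was used to compare numbers of colorings of bipartite graphs in \cite{cl}.

\section{Conclusions}\label{sec:conclusion}
We showed that the back-off rate a node needs is bounded by an explicit function of its neighborhood, throughout the capacity region and independently of the network size, for the classes of perfect graphs in Theorem~\ref{th:main}. For Meyniel graphs, comparability graphs and line graphs of bipartite graphs the bound holds with the best possible constant. It provides a throughput guarantee that depends only on the behavior of the neighbors. Among classes closed under taking induced subgraphs and under duplicating nodes, only classes of perfect graphs can admit such a bound.

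Two questions remain open. The first is whether all perfect graphs admit a local bound. The second is whether the constants in parts (b) and (c) of Theorem~\ref{th:main} can be replaced by $1$.

\appendix[Proof of Theorem~\ref{th:special}]
\begin{lemma}\label{lem:switch}
Let $A$ and $B$ be disjoint subsets of $U\subseteq V$. Assume that every induced path in $U$ from $A$ to $B$ with no inner node in $A\cup B$ has even length. Then
\[ Z(U\setminus A)\,Z(U\setminus B)\le Z(U\setminus(A\cup B))\,Z(U). \]
\end{lemma}
\begin{proof}
Let $I\in\Omega(U\setminus A)$ and $J\in\Omega(U\setminus B)$. Their symmetric difference induces a bipartite graph in which the nodes of $A$ belong to $J$ and the nodes of $B$ belong to $I$. No component meets both $A$ and $B$, since a shortest path from $A$ to $B$ in it would be induced and odd, with no inner node in $A\cup B$. Exchange $I$ and $J$ on all components that meet $B$. The new sets are independent and the first one avoids $A\cup B$. The map preserves the product of the weights. It also preserves the symmetric difference, so it is injective.
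\end{proof}

In each of the three cases $\N_i^+$ induces a chordal graph. In case (a) it is a star. In case (b) it is the union of at most two cliques, with no edge between $K_1\setminus K_2$ and $K_2\setminus K_1$, since such an edge would lie in a third maximal clique containing $i$.

Root a clique tree of this graph and number its cliques $K_1,\ldots,K_m$ so that parents precede their children. Let $L_j=K_1\cup\cdots\cup K_j$. For $j\ge2$ let $S_j$ be the intersection of $K_j$ with its parent. Then $i\in S_j$ and $S_j=K_j\cap L_{j-1}$. Moreover, within $\N_i^+$ the set $S_j$ separates $A=L_{j-1}\setminus S_j$ from $B=K_j\setminus S_j$.

We check the hypothesis of Lemma~\ref{lem:switch} for $U=V\setminus S_j$. Let $P$ be an induced path in $U$ from $A$ to $B$ with no inner node in $A\cup B$. Cut $P$ into segments at its nodes in $\N_i$. Call a segment {\it short} if it is a single edge and {\it long} otherwise. A long segment forms a hole together with $i$, so it has even length. By the separation property at least one segment is long. It remains to show that no segment is short.

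In case (a) there is no edge within $\N_i$. In case (b) we have $A\cup B=\N_i^+\setminus S_j$, so $P$ is a single segment. In case (c), if a short segment exists, then some short segment $xy$ is adjacent to a long segment from $y$ to a node $z$, of even length $\ell$. The cycle $i,x,y,\ldots,z,i$ then has odd length $\ell+3\ge5$ and the single chord $iy$. This is impossible in a Meyniel graph.

Hence $P$ has even length, and Lemma~\ref{lem:switch} gives
\[ Z(V\setminus L_{j-1})\,Z(V\setminus K_j)\le Z(V\setminus L_j)\,Z(V\setminus S_j). \]
Multiply these inequalities for $j=2,\ldots,m$, and use $L_1=K_1$, $L_m=\N_i^+$ and \eqref{eq:g}. This yields
\[ \frac{Z(V\setminus\N_i^+)}{Z(V)}\ge\frac{\prod_{j=1}^mg_{K_j}}{\prod_{j=2}^mg_{S_j}}. \]
By \eqref{eq:theta}, this is the inequality $\nu_i(\vec\theta)\le\nu_i^{ch}(\vec\theta)$. \hfill$\square$

\end{document}
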